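\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\uQ}{\overline{Q}}
\newcommand{\uV}{\overline{V}}
\newcommand{\tQ}{\widetilde{Q}}
\newcommand{\Qs}{Q^\star}
\newcommand{\Vs}{V^\star}
\newcommand{\Reg}{\mathfrak{R}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\Beta}{\mathrm{Beta}}
\newcommand{\Gam}{\mathrm{Gamma}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\rmi}{\mathrm{i}}
\newcommand{\alg}{\texttt{Staged-RandQL}}

\title{A Short Analysis of Randomized Q-learning via Gamma Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of \citet{tiapkin2023}: in a tabular
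episodic Markov decision process with horizon $H$, $S$ states and $A$ actions,
the regret of \alg{} over $T$ episodes is $\tO(\sqrt{H^5SAT}+H^3SA)$ with high
probability. We write the Beta learning rates as ratios of independent Gamma
variables. Optimism then follows from an explicit normal approximation, and
concentration from a Chernoff bound. The proof needs no saddle-point analysis,
no Kullback--Leibler projections and no Rosenthal inequality. It covers the
original parameters with their exact constants, and for them it gives the bound
$\mathcal{O}(\sqrt{H^5SAT}\log(2SAHT/\delta))$ at confidence level $1-\delta$.
\end{abstract}

\section{Introduction}

A reinforcement learning agent has to collect rewards in an environment whose
dynamics it discovers only by acting. A model-free agent, such as Q-learning,
does this without estimating the transition kernel. \citet{jin2018} showed that
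Q-learning with Hoeffding bonuses has regret $\tO(\sqrt{H^5SAT})$ in episodic
Markov decision processes (MDPs). \citet{bai2019} and \citet{zhang2020}
developed variants that change the policy only at the ends of geometrically
growing stages.

Exploration can also come from posterior sampling. The difficult step is then
to show that a Dirichlet average of the observations exceeds the true mean with
constant probability. \citet{agrawal2017} applied the Berry--Esseen theorem to
a representation by Beta variables, and obtained a probability of order $1/S$.
\citet{tiapkin2022} removed the dependence on $S$ with a Gaussian lower bound
for Dirichlet tails. Its proof is a saddle-point analysis of a complex
integral, later refined by \citet{belomestny2023}.

\citet{tiapkin2023} brought posterior sampling to Q-learning by randomizing the
learning rates, and proved that their algorithm \alg{} matches the rate of
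\citet{jin2018}. Their proof of optimism uses the Gaussian lower bound above
and a deviation inequality for the minimal Kullback--Leibler divergence
$\mathcal{K}_{\inf}$. Their control of the learning-rate noise uses the
Rosenthal inequality of \citet{pinelis1994} and moment bounds for maxima of
Beta variables. This second step is delicate because the weights of the targets
are dependent. \citet{wang2025} found a gap at this point in an early version
of the proof and closed it with a backward martingale. The current version uses
a rescaled forward martingale.

In this paper we avoid both difficulties by working with the weights before
they are normalized, when they are still independent. Our contributions are:
\begin{itemize}
\item A complete proof of Theorem~1 of \citet{tiapkin2023}. It rests on three
short inequalities, all proved here. The only outside tools are basic
properties of the Gamma law, Fourier inversion, and the Markov and
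Azuma--Hoeffding inequalities.
\item An explicit regret bound that has no additive $H^3SA$ term and holds for a
range of parameters containing the original choice.
\end{itemize}

\section{Setting}

The MDP has $S$ states, $A$ actions and horizon $H$. At step $h$, action $a$ in
state $s$ yields a known reward $r_h(s,a)\in[0,1]$ and a next state drawn from
an unknown law $p_h(\cdot|s,a)$. We write
$p_hf(s,a)=\sum_{s'}p_h(s'|s,a)f(s')$.

\paragraph{Policy \& value functions}
For a deterministic policy $\pi$, let $V^\pi_h(s)$ be the expected sum of
rewards from step $h$ onward, starting at $s$. The optimal values satisfy
\[
\Qs_h=r_h+p_h\Vs_{h+1},\qquad \Vs_h(s)=\max_a\Qs_h(s,a),\qquad \Vs_{H+1}=0 .
\]
In particular, $0\le \Vs_{h+1}\le H-h$.

\paragraph{Learning problem and regret}
Every episode starts at the same state $s_1$. In episode $t$ the agent follows
a policy $\pi^t$, chosen from the past, and visits the pairs $(s^t_h,a^t_h)$.
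The regret after $T$ episodes is
\[
\Reg^T=\sum_{t=1}^T\bigl(\Vs_1(s_1)-V_1^{\pi^t}(s_1)\bigr).
\]

\paragraph{Additional notation}
Let $[n]=\{1,\dots,n\}$, let $\Phi$ be the standard normal distribution
function, and let $\Gam(\alpha)$ be the Gamma law with shape $\alpha$ and
scale $1$. This law has mean and variance $\alpha$, and its transform is
$\E\,\rme^{zG}=(1-z)^{-\alpha}$ for $\operatorname{Re}z<1$.

\section{Randomized Q-learning with Gamma Weights}

\subsection{Concept}

Let $G_0\sim\Gam(n_0/\kappa)$ and $G_1,\dots,G_n\sim\Gam(1/\kappa)$ be
independent. The ratios $G_i/(G_0+\dots+G_i)$ have the same joint law as the
learning rates of one stage of \alg. With these rates, Q-learning computes the
weighted mean $\sum_iG_iY_i/\sum_iG_i$ of a prior value $Y_0$ and the targets
$Y_1,\dots,Y_n$. This mean is at least $\mu$ exactly when
\[
\sum_{i=0}^n G_i(Y_i-\mu)\ge0 ,
\]
and for fixed targets the terms of this sum are independent. The reduction is
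standard for upper bounds on Dirichlet tails \citep{riou2020,tiapkin2022}. We
use it in two further ways.

\paragraph{Optimism}
Take the optimal values as targets, take $\mu$ to be their expectation, and
scale the coefficients to lie in $[-1,1]$. The inflation $\kappa$ keeps the
mean of the sum above $-1.2$ standard deviations. A normal approximation with a
small \emph{additive} error is therefore enough, and no tail estimate is
needed. The error is small for every data set, because the prior term alone has
variance $n_0/\kappa$.

\paragraph{Adaptive targets}
The actual targets depend on the run of the algorithm. However, $Y_i$ is
determined before $G_i$ is used. Hence $\sum_i(G_i-\E G_i)Y_i$ is a martingale,
and the usual Chernoff bound applies to it.

\subsection{Algorithm}

We recall \alg{} \citep[Algorithm~1]{tiapkin2023}. Its parameters are an
inflation coefficient $\kappa$, a prior count $n_0$, an ensemble size $J$ and a
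pseudo-reward $r_0=2$. The prior value at step $h$ is $v_h=r_0(H-h)$.

\paragraph{Counts and stages}
The visits to each triple $(s,a,h)$ are cut into consecutive stages
$k=0,1,\dots$ of lengths $e_k=\lfloor(1+1/H)^kH\rfloor$.

\paragraph{Temporary Q-values}
When a stage of $(s,a,h)$ begins, $\tQ^j_h(s,a)$ is set to $r_h(s,a)+v_h$ for
all $j\in[J]$. At the $i$-th visit of the stage, with next state $s'$, the
algorithm draws independent rates
$w_{i,j}\sim\Beta\bigl(1/\kappa,(n_0+i-1)/\kappa\bigr)$ and sets
\[
\tQ^j_h(s,a):=(1-w_{i,j})\,\tQ^j_h(s,a)
 +w_{i,j}\bigl(r_h(s,a)+\uV_{h+1}(s')\bigr).
\]

\paragraph{Policy Q-values}
Initially $\uQ_h(s,a)=r_h(s,a)+v_h$. When a stage of $(s,a,h)$ ends, this value
is replaced by $\max_j\tQ^j_h(s,a)$. At all times
$\uV_h(s)=\max_a\uQ_h(s,a)$ and $\uV_{H+1}=0$. A superscript $t$ denotes the
value at the start of episode $t$. The policy $\pi^t$ is greedy for $\uQ^t$,
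and ties may be broken by any rule based on the past.

\paragraph{Indexing of the prior}
Algorithm~1 of \citet{tiapkin2023} prints the prior value as $r_0(H-h-1)$. This
is an indexing slip: it gives $\uQ^1_H=\Qs_H-2$, contrary to the optimism
asserted in that paper. Their Algorithm~2 has $r_0(H-h)$, and the reset rule in
their Appendix~D.1 has $r_0(H-h+1)$. Our proof covers both of these, since it
uses only
\begin{equation}\label{eq:prior}
2(H-h)\le v_h\le 2H\quad(h\le H),\qquad 1+v_{h+1}\le v_h\quad(h<H).
\end{equation}

\subsection{Regret bound}

The following theorem is proved in Appendix~\ref{app:proof}.

\begin{theorem}\label{th:main}
Let $\delta\in(0,1)$ and suppose that
\[
\kappa\ge2\log(32SAHT^2/\delta),\qquad n_0\ge400\kappa,\qquad
J\ge12\log(2SAHT/\delta).
\]
Put $\beta=\log(16SAHTJ/\delta)$ and $\Lambda=\sqrt{n_0+\kappa\beta}$. Then,
with probability at least $1-\delta$, \alg{} satisfies
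\[
\Reg^T\le100\,\Lambda\sqrt{H^5SAT}.
\]
\end{theorem}

\citet{tiapkin2023} choose, with $L=\log(2SAHT/\delta)$,
\[
\kappa=2\bigl(\log(8SAH/\delta)+3\log(\rme\pi(2T+1))\bigr),\quad
n_0=\lceil\kappa(c_0+\log_{17/16}T)\rceil,\quad J=\lceil c_JL\rceil,
\]
where
\[
c_0=\frac8\pi\Bigl(\frac{4}{\sqrt{\log(17/16)}}+8+\frac{196\sqrt6}{9}\Bigr)^2+1
>15000,\qquad
c_J=\frac1{\log\bigl(2/(1+\Phi(1))\bigr)}=12.09\ldots
\]
These values satisfy our hypotheses, because $(\rme\pi(2T+1))^3\ge4T^2$. They
also give $\kappa,\beta=\mathcal{O}(L)$ and $n_0=\mathcal{O}(L^2)$, so that
$\Lambda=\mathcal{O}(L)$. This yields their theorem.

\begin{corollary}[Theorem~1 of \citealp{tiapkin2023}]
For these parameters, with probability at least $1-\delta$,
\[
\Reg^T=\mathcal{O}\bigl(L\sqrt{H^5SAT}\bigr),
\quad\text{and in particular}\quad
\Reg^T=\tO\bigl(\sqrt{H^5SAT}+H^3SA\bigr).
\]
\end{corollary}

\paragraph{Discussion}
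Each lemma of Appendix~\ref{app:ineq} replaces one component of the original
proof. Lemma~\ref{lem:data} replaces the $\mathcal{K}_{\inf}$ deviation
inequality, its variational formula and the lemma that removes the prior from
$\mathcal{K}_{\inf}$. Lemma~\ref{lem:normal} replaces the saddle-point bound
and its extension to small sample sizes. That bound is much stronger far in the
tail, but the regret analysis never uses it there. Lemma~\ref{lem:upper}
replaces the Rosenthal argument, and also makes the backward martingale of
\citet{wang2025} unnecessary for this algorithm.

The final recursion over $h$ is that of \citet{jin2018} and \citet{zhang2020}.
We apply it to the suboptimality gaps, using the form of the regret familiar
from \citet{simchowitz2019}.

\section{Conclusion}

In terms of its Gamma weights, \alg{} can be analyzed with the same elementary
tools as Q-learning with bonuses, plus one normal approximation. We have
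treated the tabular theorem and have not revisited its extensions to metric
spaces. The argument does not cover the unstaged algorithm with rates
$\Beta(H,n)$, whose weights are not normalized independent Gamma variables when
$H>1$.

\appendix

\section{Proofs for the Tabular Algorithm}\label{app:proof}

\subsection{Algorithm}

We draw all the randomness before the run. For each triple $(s,a,h)$ and each
stage $k$, with $n=e_k$, take next states and weights
\[
s'_1,\dots,s'_n\sim p_h(\cdot|s,a),\qquad
G_{i,j}\sim\Gam(\alpha_i)\quad(0\le i\le n,\ j\in[J]),
\]
where $\alpha_0=n_0/\kappa$ and $\alpha_i=1/\kappa$ for $i\ge1$. All these
variables, over all stages, are independent, and independent of any randomness
used to break ties. At the $i$-th visit of the stage, the next state is $s'_i$
and the learning rates are $w_{i,j}=G_{i,j}/(G_{0,j}+\dots+G_{i,j})$.

For this stage, put $\mu=p_h\Vs_{h+1}(s,a)$ and $X_0=Y_0=v_h$. For $i\in[n]$
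put
\[
X_i=\Vs_{h+1}(s'_i),\qquad Y_i=\uV^{\tau_i}_{h+1}(s'_i),
\]
where $\tau_i$ is the episode of the $i$-th visit. If that visit does not
occur, set $Y_i=0$. For a vector $y=(y_0,\dots,y_n)$, write
\[
M_j(y)=\frac{\sum_{i=0}^nG_{i,j}\,y_i}{\sum_{i=0}^nG_{i,j}} .
\]

\begin{lemma}\label{lem:gamma}
This construction has the law of \alg. All $Y_i$ lie in $[0,2H]$, and a
completed stage sets $\uQ_h(s,a)$ so that
\begin{equation}\label{eq:output}
\uQ_h(s,a)-\Qs_h(s,a)=\max_jM_j(Y)-\mu .
\end{equation}
\end{lemma}

\begin{proof}
Recall that if $U\sim\Gam(b)$ and $U'\sim\Gam(b')$ are independent, then
$U/(U+U')\sim\Beta(b,b')$ is independent of $U+U'\sim\Gam(b+b')$. Drop the
index $j$ and let $\Sigma_i=G_0+\dots+G_i$. By induction on $i$, the variables
$w_1,\dots,w_i,\Sigma_i$ are independent and
$w_i\sim\Beta(1/\kappa,(n_0+i-1)/\kappa)$. So every visit receives a fresh next
state and fresh rates with the correct laws.

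Let $R_i$ be the value of $\tQ^j_h(s,a)-r_h(s,a)$ after $i$ visits of the
stage. Then $R_0=Y_0$, and the update reads
$\Sigma_iR_i=\Sigma_{i-1}R_{i-1}+G_iY_i$. Hence $R_n=M_j(Y)$, which gives
\eqref{eq:output}. Finally, all updates are convex combinations, so
\eqref{eq:prior} and backward induction on $h$ give
$0\le\uV^t_{h+1}\le v_h\le2H$.
\end{proof}

\subsection{Concentration}

Call a stage \emph{good} if, with $N=n_0+n$,
\begin{align}
\max_jM_j(X)&\ge\mu,\label{eq:low}\\
\max_jM_j(Y)&\le\mu+\frac1N\sum_{i=1}^n(Y_i-X_i)+\frac{5H\Lambda}{\sqrt N}.
\label{eq:up}
\end{align}
Only stages with $e_0+\dots+e_k\le T$ can be completed. There are at most
$SAHT$ of them, each of length $n\le T$. Let $\mathcal{G}$ be the event that
all of them are good.

\begin{lemma}\label{lem:good}
Under the hypotheses of Theorem~\ref{th:main},
$\P(\mathcal{G})\ge1-3\delta/4$.
\end{lemma}

\begin{proof}
Fix one such stage. For $i\ge1$, \eqref{eq:prior} gives
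$|X_i-\mu|\le H-h\le v_h-\mu$. We can thus write $X_i-\mu=(v_h-\mu)x_i$, where
$x_0=1$ and $x_1,\dots,x_n$ are independent, centered and in $[-1,1]$. (For
$h=H$, take $x_1=\dots=x_n=0$.) Let $\sigma^2=\sum_{i=0}^n\alpha_ix_i^2$, so
that $400\le\sigma^2\le N/\kappa$. By Lemma~\ref{lem:data}, except with
probability $4T\rme^{-\kappa/2}$,
\begin{equation}\label{eq:data}
\Bigl|\sum_{i=1}^nx_i\Bigr|\le1.2\,\kappa\sigma .
\end{equation}

\emph{Lower bound.} Condition on values $x_1,\dots,x_n$ that satisfy
\eqref{eq:data}. The sums $Z_j=\sum_{i=0}^nG_{i,j}x_i$, $j\in[J]$, are then
independent. Each has variance $\sigma^2$ and mean
$(n_0+\sum_{i=1}^nx_i)/\kappa\ge-1.2\sigma$. Since $\Phi(-1.2)>0.115$,
Lemma~\ref{lem:normal} gives
\[
\P(Z_j\ge0\mid x_1,\dots,x_n)\ge\Phi(-1.2)-\tfrac1{30}>0.08 .
\]
Now $Z_j\ge0$ implies $M_j(X)\ge\mu$. So \eqref{eq:low} fails with conditional
probability at most $0.92^J\le\rme^{-J/12}$.

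\emph{Upper bound.} Fix $j$ and condition on all the variables drawn before the
run except $G_{0,j},\dots,G_{n,j}$ of this stage. Until $Y_i$ is computed, the
run depends on these only through $w_{1,j},\dots,w_{i-1,j}$. Thus $Y_i$ is a
function of $G_{0,j},\dots,G_{i-1,j}$, and Lemma~\ref{lem:upper} applies to
$y_i=Y_i/(2H)$ with $\bar\alpha=N/\kappa$. By a union bound over $j$, except
with probability $2J\rme^{-\beta}$,
\begin{align*}
\max_jM_j(Y)&\le\frac{n_0v_h+\sum_{i=1}^nY_i}{N}+2H\sqrt{\frac{5\kappa\beta}N}\\
&=\mu+\frac1N\sum_{i=1}^n(Y_i-X_i)
+(v_h-\mu)\frac{n_0+\sum_{i=1}^nx_i}{N}+2H\sqrt{\frac{5\kappa\beta}N}.
\end{align*}
Under \eqref{eq:data} we have
$n_0+\sum_{i=1}^nx_i\le n_0+1.2\sqrt{\kappa N}\le1.06\sqrt{n_0N}$. Also
$0\le v_h-\mu\le2H$, and $1.06\sqrt{n_0}+\sqrt{5\kappa\beta}\le2.5\Lambda$ by
Cauchy--Schwarz. This proves \eqref{eq:up}.

The stage therefore fails to be good with probability at most
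\[
4T\rme^{-\kappa/2}+\rme^{-J/12}+2J\rme^{-\beta}
\le\Bigl(\frac18+\frac12+\frac18\Bigr)\frac{\delta}{SAHT}.
\]
A union bound over the stages completes the proof.
\end{proof}

\subsection{Optimism}

\begin{proposition}\label{prop:opt}
On $\mathcal{G}$, $\uV^t_h\ge\Vs_h$ for all $t\in[T]$ and $h\in[H+1]$.
\end{proposition}

\begin{proof}
The claim holds at step $H+1$. Assume that it holds at step $h+1$ for all $t$.
Then $Y_i\ge X_i$ for all $i$ in every completed stage at step $h$. By
\eqref{eq:output} and \eqref{eq:low}, such a stage sets
$\uQ_h(s,a)\ge\Qs_h(s,a)$. The initial value $r_h+v_h$ is also at least
$\Qs_h$. Maximizing over actions gives the claim at step $h$.
\end{proof}

\subsection{Regret Bound}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Define
\[
g^t_h=\Vs_h(s^t_h)-\Qs_h(s^t_h,a^t_h)\in[0,H],\qquad
\zeta^t_h=\uV^t_h(s^t_h)-\Vs_h(s^t_h).
\]
By the Bellman equation and telescoping, $\Vs_1(s_1)-V^{\pi^t}_1(s_1)$ is the
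conditional expectation of $\sum_hg^t_h\in[0,H^2]$ given $\pi^t$ and the
history before episode $t$. The Azuma--Hoeffding inequality states that a sum
of $T$ martingale differences, each at most $b$ in absolute value, exceeds
$b\sqrt{2T\beta}$ with probability at most $\rme^{-\beta}$. Hence, except with
probability $\rme^{-\beta}\le\delta/4$,
\begin{equation}\label{eq:azuma}
\Reg^T\le\sum_{t,h}g^t_h+H^2\sqrt{2T\beta}
\le\sum_{t,h}g^t_h+\Lambda\sqrt{H^5SAT}.
\end{equation}
It remains to bound the sum of the gaps on $\mathcal{G}$. There
$\zeta^t_h\ge0$ by Proposition~\ref{prop:opt}. Since the policy is greedy,
$\zeta^t_h+g^t_h=(\uQ^t_h-\Qs_h)(s^t_h,a^t_h)$.

Let $\rho=(1+1/H)^2$. From $e_k\ge H$ and $H(1+1/H)^k\le e_k+1\le2e_k$ we get
\begin{equation}\label{eq:stages}
e_{k+1}\le(1+1/H)(e_k+1)\le\rho\,e_k,\qquad
\sum_{i=0}^{k+1}e_i\le H^2(1+1/H)^{k+2}\le8He_k .
\end{equation}
Fix $h$, and suppose that episode $t$ makes the $m_t$-th visit overall to
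$(s^t_h,a^t_h,h)$. If this visit belongs to stage $k+1$ with $k\ge0$, let $I_t$
be the set of the $e_k$ episodes that form stage $k$ of the same triple. Then
\eqref{eq:output}, \eqref{eq:up} and $N\ge e_k\ge m_t/(8H)$ give
\begin{equation}\label{eq:step}
\zeta^t_h+g^t_h\le\frac1{e_k}\sum_{\tau\in I_t}\zeta^\tau_{h+1}
+15\Lambda\sqrt{\frac{H^3}{m_t}} .
\end{equation}
If the visit belongs to stage $0$, then $m_t\le H$ and the left side is at most
$v_h\le2H$. In that case \eqref{eq:step} holds without the first term on the
right.

Now sum \eqref{eq:step} over $t$. An episode $\tau$ in stage $k$ of its triple
lies in at most $e_{k+1}$ sets $I_t$, so $\zeta^\tau_{h+1}$ has total
coefficient at most $\rho$ by \eqref{eq:stages}. If $T_{s,a}$ denotes the
number of visits to $(s,a,h)$, then
$\sum_tm_t^{-1/2}\le2\sum_{s,a}\sqrt{T_{s,a}}\le2\sqrt{SAT}$. Therefore
\[
\sum_t\zeta^t_h+\sum_tg^t_h\le\rho\sum_t\zeta^t_{h+1}+30\Lambda\sqrt{H^3SAT}.
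\]
Multiply by $\rho^{h-1}$ and sum over $h\in[H]$. The terms in $\zeta$
telescope, with $\zeta^t_1\ge0$ and $\zeta^t_{H+1}=0$. Since
$\sum_{h=1}^H\rho^{h-1}\le(\rme^2-1)H/2\le3.2H$, we obtain
\[
\sum_{t,h}g^t_h\le96\Lambda\sqrt{H^5SAT}.
\]
Together with \eqref{eq:azuma} and Lemma~\ref{lem:good}, this proves the
theorem.
\end{proof}

\section{Deviation and Anti-Concentration Inequalities}\label{app:ineq}

We use twice the following consequence of the power series of the logarithm:
\begin{equation}\label{eq:log}
|\log(1+u)-u|\le\frac{u^2}{2(1-|u|)}\le\frac23u^2\qquad\text{for }|u|\le\frac14 .
\end{equation}

\subsection{Deviation inequality for the data}

The next proof applies Markov's inequality to products of mean one over a
finite grid. This is a standard device, which also underlies the
$\mathcal{K}_{\inf}$ inequality of \citet{garivier2022}.

\begin{lemma}\label{lem:data}
Let $x_1,\dots,x_n\in[-1,1]$ be independent and centered. Let $\kappa\ge1$,
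$n_0\ge400\kappa$ and $\sigma^2=(n_0+\sum_ix_i^2)/\kappa$. Then
$|\sum_ix_i|\le1.2\,\kappa\sigma$ with probability at least
$1-4n\rme^{-\kappa/2}$.
\end{lemma}

\begin{proof}
The variable $\sigma$ lies in a fixed subinterval of $[20,\infty)$ of length at
most $\sqrt{n/\kappa}\le n$. So $\lceil\sigma\rceil$ belongs to a fixed set of
at most $2n$ integers $q\ge20$. For each such $q$ and each sign, the product
$\prod_i(1\pm x_i/q)$ is positive with mean one. By Markov's inequality, all
these products are at most $\rme^{\kappa/2}$ except with probability
$4n\rme^{-\kappa/2}$. On that event, take logarithms with
$q=\lceil\sigma\rceil$ and use \eqref{eq:log}:
\[
\Bigl|\sum_ix_i\Bigr|\le\frac{\kappa q}2+\frac2{3q}\sum_ix_i^2
\le\kappa\Bigl(\frac{\sigma+1}2+\frac{2\sigma}3\Bigr)\le1.2\,\kappa\sigma .
\qedhere
\]
\end{proof}

\subsection{Normal approximation for Gamma sums}

Up to its constant, the next lemma is a case of the Berry--Esseen theorem. We
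prove it directly from the inversion formula of \citet{gilpelaez1951}: a
continuous distribution function $F$ with characteristic function $\varphi$
satisfies
\begin{equation}\label{eq:inv}
F(z)=\frac12-\frac1\pi\int_0^\infty
\operatorname{Im}\bigl(\rme^{-\rmi uz}\varphi(u)\bigr)\frac{du}u ,
\end{equation}
where the integral is improper. \citet{imhof1961} applied this formula to
combinations of chi-square variables. The product of Gamma transforms below is
also the starting point of the saddle-point analysis of \citet{tiapkin2022}.

\begin{lemma}\label{lem:normal}
Let $Z=\sum_{\ell=0}^nG_\ell x_\ell$, where the $G_\ell\sim\Gam(\alpha_\ell)$
are independent and the $x_\ell\in[-1,1]$ are fixed. If
$\sigma^2=\sum_\ell\alpha_\ell x_\ell^2\ge4$, then
\[
\sup_z\bigl|\P(Z-\E Z\le z)-\Phi(z/\sigma)\bigr|\le\frac2{3\sigma}.
\]
\end{lemma}

\begin{proof}
The variable $Z-\E Z$ has a continuous law and characteristic function
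$\rme^{\psi(u)}$, where
\[
\psi(u)=-\sum_\ell\alpha_\ell\bigl(\log(1-\rmi ux_\ell)+\rmi ux_\ell\bigr),
\qquad
\psi'(u)=-u\sum_\ell\frac{\alpha_\ell x_\ell^2}{1-\rmi ux_\ell}.
\]
Let $u\ge0$. Since $|x_\ell|\le1\le\sigma/2$,
\[
\Bigl|\frac1{1-\rmi ux_\ell}-1\Bigr|\le u,\qquad
\operatorname{Re}\frac1{1-\rmi ux_\ell}=\frac1{1+u^2x_\ell^2}
\ge\frac1{1+\sigma^2u^2/4}.
\]
Insert these bounds into $\psi'$ and integrate from $0$:
\[
\bigl|\psi(u)+\sigma^2u^2/2\bigr|\le\sigma^2u^3/3,\qquad
\operatorname{Re}\psi(u)\le-2\log(1+\sigma^2u^2/4).
\]
The second bound also holds with $-\sigma^2u^2/2$ in place of $\psi(u)$. For
complex $b,b'$ we have
$|\rme^b-\rme^{b'}|\le|b-b'|\max(|\rme^b|,|\rme^{b'}|)$. So by \eqref{eq:inv}
the supremum is at most
\[
\frac1\pi\int_0^\infty\bigl|\rme^{\psi(u)}-\rme^{-\sigma^2u^2/2}\bigr|\frac{du}u
\le\frac{\sigma^2}{3\pi}\int_0^\infty\frac{u^2\,du}{(1+\sigma^2u^2/4)^2}
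=\frac{\sigma^2}{3\pi}\cdot\frac8{\sigma^3}\cdot\frac\pi4=\frac2{3\sigma}.
\qedhere
\]
\end{proof}

\subsection{Deviation inequality for adaptive targets}

\begin{lemma}\label{lem:upper}
Let $G_i\sim\Gam(\alpha_i)$, $0\le i\le n$, be independent, and let
$\bar\alpha=\sum_i\alpha_i$. Let each $y_i\in[0,1]$ be a measurable function of
$G_0,\dots,G_{i-1}$, with $y_0$ constant. For any $\beta>0$, with probability
at least $1-2\rme^{-\beta}$,
\[
\frac{\sum_iG_iy_i}{\sum_iG_i}\le\frac{\sum_i\alpha_iy_i}{\bar\alpha}
+\varepsilon,\qquad\text{where }\varepsilon=\sqrt{5\beta/\bar\alpha}.
\]
\end{lemma}

\begin{proof}
We may assume $\varepsilon\le1$. Let $D(c)=\sum_i(G_i-\alpha_i)(y_i-c)$. For
$|u|\le1/4$, \eqref{eq:log} gives
\[
\E\,\rme^{u(G_i-\alpha_i)}=\rme^{-\alpha_i(u+\log(1-u))}\le\rme^{2\alpha_iu^2/3}.
\]
Fix $c\in\{0,1\}$ and integrate out $G_n,\dots,G_0$ in this order, with
$u=\varepsilon(y_i-c)/4$. This gives
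$\E\,\rme^{\varepsilon D(c)/4}\le\rme^{\bar\alpha\varepsilon^2/24}$, and by
Markov's inequality
\[
\P\bigl(D(c)>\bar\alpha\varepsilon\bigr)\le\rme^{-5\bar\alpha\varepsilon^2/24}
\le\rme^{-\beta}.
\]
The function $D$ is affine. Hence, with probability at least $1-2\rme^{-\beta}$,
we have $D(c)\le\bar\alpha\varepsilon$ for all $c\in[0,1]$ at once. At
$c=\sum_iG_iy_i/\sum_iG_i$ we have $D(c)=\bar\alpha c-\sum_i\alpha_iy_i$, which
gives the claim.
\end{proof}

\end{document}
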